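# Nonlinear Noise Feedback Beats the Linear Stochastic Controller in Worst-Case Energy Exponent Exactly from Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

An unstable system can be stabilized by state-dependent Itô noise, at a cost in time and energy. For systems with $\langle x,f(x)\rangle\le L|x|^2$, Zhang, Zhu and Lin showed that the linear controller with convergence rate $\gamma$ spends expected energy $O(\epsilon^{-(2+4L/\gamma)})$ before the deadline for reaching accuracy $\epsilon$. They proposed neural controllers as a cheaper alternative. We determine how far this exponent can be lowered in the worst case, for globally Lipschitz systems, globally Lipschitz time-invariant feedback, and estimates uniform in the initial state. In the plane it cannot be lowered: fast rotation forces any two competing kinds of trajectories to cross, which removes the advantage of nonlinearity. In dimension $d\ge3$ its infimum is $2L/\gamma$. There we construct a homogeneous controller, driven by $d$ Brownian motions, that converges at any prescribed rate while almost every path stays below $C|x_0|e^{(L+\delta)t}$, for any prescribed $\delta>0$. Finite ReLU networks approach the same exponent. We treat all $L^p$ energies with $p>1$.

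## 1 Introduction

Multiplicative Itô noise can stabilize an unstable equilibrium [2, 3]. If $\langle x,f(x)\rangle\le L|x|^2$ and $k^2=2(L+\gamma)$, solutions of $\mathrm dx=f(x)\mathrm dt+kx\,\mathrm dB_t$ tend to zero almost surely at exponential rate $\gamma$. Rare trajectories first make very large excursions, and these dominate the expected control energy.

Zhang, Zhu and Lin [1] quantified this cost. Their Theorem 4.1 bounds the mean time to reach radius $\epsilon$ by $T_\epsilon=\gamma^{-1}\log(|x_0|/\epsilon)$. It bounds the energy spent before this deadline by
$$|x_0|^2\,(|x_0|/\epsilon)^{2+4L/\gamma}.$$
They also trained nonlinear neural controllers, derived upper bounds for them, and observed substantial savings in simulations. Their analysis leaves open whether nonlinear feedback can have a smaller exponent at the same rate.

We show that the answer changes between dimensions two and three. For the Lipschitz systems and controllers of Section 2, and with estimates uniform in $x_0$ and $\epsilon$, our contributions are:

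- a controller for $d\ge3$ whose energy exponent is arbitrarily close to $2L/\gamma$, which is optimal in the worst case, together with a ReLU realization;
- a planar lower bound: every exponent below $2+4L/\gamma$ is impossible for a linear spiral source that rotates fast enough;
- a proof that, for $f(x)=Lx$, the input-convex Lyapunov functions of [1] (without input warping) cannot certify the rate of a controller with a better exponent, in any dimension.

### 1.1 Related Works

**• Time and energy of stochastic control.** The closest work is [1], from which we take the model and both performance indexes. Sun et al. [4] studied the deterministic trade-off. Peng and Zhou [5] gave upper bounds for a radial finite-time noise controller, with $L^q$ energy of order $q<1$. Lefebvre [6] solved a scalar problem with controlled variance on an interval. We know of no published work that identifies the optimal exponent or its dependence on dimension.

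**• Degenerate diffusions.** Noise tangent to the level sets of a function yields pathwise bounds. We take this idea from the theory of almost sure stabilizability; see Bardi and Cesaroni [7]. Here that function is allowed to grow, and a second function gives the convergence rate. Our use of many small caps is inspired by homogenization in perforated domains [8]. The lower bound uses test functions in the manner of viscosity solutions [9].

## 2 Preliminaries

Consider
$$\mathrm dx_t=f(x_t)\,\mathrm dt+u(x_t)\,\mathrm dB_t,\qquad x_0\in\mathbb R^d\setminus\{0\}.\tag{1}$$

**Notations.** We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\mathcal L=f\cdot\nabla+\frac12\operatorname{tr}(uu^\top D^2)$. Fix $L>0$, $\gamma>0$ and $p>1$, and put
$$\beta_*=pL+p(p-1)(L+\gamma).$$

**Assumption 2.1.** The drift belongs to the class $\mathcal F_d$ of globally Lipschitz maps with $f(0)=0$ and $\langle x,f(x)\rangle\le L|x|^2$. A *controller* is a globally Lipschitz matrix-valued map $u$ with $u(0)=0$. The Brownian motion may have any finite dimension.

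Let $\mathcal F_d^K$ be the subclass with $|f(x)|\le K|x|$. Solutions of (1) are global, have all moments, never reach $0$, are strong Markov, and depend continuously on $x_0$ [10].

**Definition 2.1 (Energy Exponent).** For $0<\epsilon<|x_0|$, let $\tau_\epsilon=\inf\{t:|x_t|\le\epsilon\}$ and $T_\epsilon=\gamma^{-1}\log(|x_0|/\epsilon)$. A controller *attains* $(\gamma,\kappa)$ for $f$, where $\kappa\ge0$, if there is $C$ such that for all $x_0$ and $\epsilon$,
$$\mathbb E\tau_\epsilon\le T_\epsilon+C,\qquad \mathbb E\int_0^{\tau_\epsilon\wedge T_\epsilon}|u(x_t)|^p\,\mathrm dt\le C|x_0|^p\Big(\frac{|x_0|}{\epsilon}\Big)^{\kappa}.$$

The constant may depend on $f$ and $u$. The energy of [1] is the case $p=2$. For $u(x)=kx$ with $k^2=2(L+\gamma)$, Itô's formula gives $\mathcal L\log|x|\le-\gamma$ and $\mathcal L|x|^p\le\beta_*|x|^p$. Hence the linear controller attains $(\gamma,\beta_*/\gamma)$ for every $f\in\mathcal F_d$.

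The following lemma, proved in Appendix A.1, is used in all the lower bounds.

**Lemma 2.2.** Suppose $u$ attains $(\gamma,\kappa)$ for $f\in\mathcal F_d$. If $\beta>\kappa\gamma$ and $\beta\ge pL$, then there is $C$ with $\mathbb E|x_t|^p\le Ce^{\beta t}|x_0|^p$ for all $t$ and $x_0$.

## 3 Designing a Low-Energy Stochastic Controller

### 3.1 Tangential Stabilizer

Let $d\ge3$ and $m=d-1$. On the unit sphere $\mathbb S$, put $\mathcal D=\Delta_{\mathbb S}+m$. For a function $h$ on $\mathbb S$, let $\hat h(x)=|x|\,h(x/|x|)$, so that $\Delta\hat h=|x|^{-1}\mathcal Dh$.

**Profile Functions.** The controller is built from two functions on the sphere. The first is nearly constant. The second is small except for many tall, thin spikes.

**Lemma 3.1.** There is $C_0=C_0(d)\ge1$ with the following property. For every sufficiently small $\ell>0$ and every $G\ge1$, there are smooth functions $q$ and $H\ge0$ on $\mathbb S$, a compact set $F$ and an open set $O\supset F$ such that:

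1. $|q-1|+|\nabla q|\le C_0\ell$, $\mathcal Dq\le C_0$ and $\mathcal DH\le C_0$ on $\mathbb S$;
2. $\mathcal Dq\le-1$ and $\mathcal D(q+H)\le-1$ on $O$;
3. $H+|\nabla H|\le C_0\ell$ and $\mathcal DH\ge1$ outside $F$;
4. $\mathcal DH\ge1$ wherever $H<G$.

The proof is in Appendix A.2. The spikes require $d\ge3$, because Green functions on the circle are bounded.

**Control Function.** Put $n=q+H$. For a smooth gain $\alpha:\mathbb S\to(0,\infty)$, define
$$u(x)=\sqrt{2\alpha(x/|x|)}\;|x|\Big(I-\frac{x\,\nabla\hat n(x)^\top}{\hat n(x)}\Big),\qquad u(0)=0.\tag{2}$$
This map is positively homogeneous of degree one and smooth away from $0$, hence globally Lipschitz. Its columns are tangent to the level sets of $\hat n$, which are nearly spheres with deep, narrow dents. Informally, a trajectory that slides into a dent is carried far toward the origin, and tangency rules out a matching outward excursion.

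**Theorem 3.2.** Let $d\ge3$ and $K,\delta>0$. There are a controller of the form (2) and a constant $C$ such that, for all $f\in\mathcal F_d^K$ and $0<\epsilon<|x_0|$:

(a) almost surely, $|x_t|\le C|x_0|e^{(L+\delta)t}$ for all $t\ge0$;

(b) $\mathbb E\tau_\epsilon\le T_\epsilon+C$, and $\limsup_{t\to\infty} t^{-1}\log|x_t|\le-\gamma$ almost surely.

In particular, this one controller attains $(\gamma,p(L+\delta)/\gamma)$ for every $p>1$.

**Corollary 3.3.** Let $d\ge3$, $K>0$ and $\kappa>pL/\gamma$. Some finite ReLU network without biases attains $(\gamma,\kappa)$ for every $f\in\mathcal F_d^K$.

Both statements are proved in Appendix A.3. Applying the theorem with rate $\gamma+1$ removes the additive constant in (b) whenever $|x_0|/\epsilon$ is large enough.

### 3.2 Convex Lyapunov Functions

With the identity as input map, the input-convex Lyapunov function of [1] has the form $V=h+\varepsilon|x|^2$, where $\varepsilon>0$ and $h\ge0$ is convex, $C^2$ and globally Lipschitz. The conditions used there to certify rate $\gamma$ are
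$$\mathcal LV\le c_2V,\qquad|\nabla V^\top u|^2\ge c_3V^2,\qquad c_3-2c_2=4\gamma.$$
They imply $\mathcal L\log V\le-2\gamma$.

**Proposition 3.4.** Let $f(x)=Lx$ in any dimension, and let $V$ have this form. A controller satisfying $\mathcal L\log V\le-2\gamma$ on $\mathbb R^d\setminus\{0\}$ cannot attain $(\gamma,\kappa)$ with $\kappa<\beta_*/\gamma$.

The proof is in Appendix A.4.

## 4 Convergence Time and Energy Cost

Identify $\mathbb R^2$ with $\mathbb C$, and let $f_\omega(x)=(L+\mathrm i\omega)x$. This drift belongs to $\mathcal F_2$ for every $\omega$.

**Theorem 4.1 (Planar Lower Bound).** For every $0\le\kappa<\beta_*/\gamma$ there is $\omega_0$ such that, when $\omega\ge\omega_0$, no controller attains $(\gamma,\kappa)$ for $f_\omega$.

The controller is chosen after $\omega$. Its gain may be much larger than $\omega$ and it may vary on arbitrarily small scales, so the usual averaging principle does not apply. The proof, in Appendix A.5, uses planar topology instead. Paths with low future energy wind around the origin, while paths with low remaining time lead toward it. The two kinds must cross, and the controller has to serve both purposes from the crossing point.

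**Theorem 4.2 (Optimal Exponent).** We have
$$\sup_{f\in\mathcal F_d}\ \inf\{\kappa:\text{some controller attains }(\gamma,\kappa)\text{ for }f\}=
\begin{cases}p(p-1)+p^2L/\gamma,&d\le2,\\[2pt] pL/\gamma,&d\ge3.\end{cases}$$

The first value equals $\beta_*/\gamma$, the exponent of the linear controller. The proof is in Appendix A.6.

## 5 Examples

Take $p=2$ and $L=1$.

**• Case 1: an extra stable coordinate.** For $\gamma=1$, the linear controller has exponent $6$. If $\omega$ is large, no controller for $\dot z=(1+\mathrm i\omega)z$ attains exponent $5.99$. Now append the decoupled equation $\dot x_3=-x_3$, and let the noise act on all three coordinates. Every exponent above $2$ becomes attainable, for every $\omega$.

**• Case 2: fast stabilization.** As $\gamma\to\infty$, the optimal worst-case exponent tends to $2$ in the plane and to $0$ in every higher dimension.

## 6 Conclusion and Future Works

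Under Assumption 2.1 and Definition 2.1, the energy exponent in Theorem 4.1 of [1] is worst-case optimal exactly when $d\le2$. The results concern exponents, so they are compatible with the finite-horizon savings observed in [1]. The constants in our construction can be very large, and the planar proof gives no explicit $\omega_0$.

We leave open (i) whether a single Brownian motion suffices for $d\ge3$, (ii) the optimal planar exponent at fixed $\omega$, and (iii) whether training with a nonconvex Lyapunov function can find controllers like (2).

## A Appendix

### A.1 Proof of Lemma 2.2

Put $b(t)=\mathbb E|u(x_t)|^p$. Fix $t\ge1$, and let $\sigma_j$ be the hitting time of radius $|x_0|e^{-j\gamma t}$, for $j\ge0$. Since the solution never reaches $0$, we have $\sigma_j\to\infty$. The intervals $[\sigma_j,\sigma_{j+1}\wedge(\sigma_j+t)]$ therefore cover $[0,t]$. The strong Markov property and Definition 2.1 give
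$$\int_0^tb(s)\,\mathrm ds\le C|x_0|^pe^{\kappa\gamma t}\sum_{j\ge0}e^{-pj\gamma}.$$
Choose $\eta>0$ with $\beta-p\eta>\kappa\gamma$. Then $\int_0^\infty e^{(p\eta-\beta)s}b(s)\,\mathrm ds\le C|x_0|^p$.

Let $k$ be a Lipschitz constant of $u$. Separating the cases $|u|\le e^{-\eta t}|x|$ and $|u|>e^{-\eta t}|x|$ gives
$$\mathcal L|x|^p\le pL|x|^p+p^2|x|^{p-2}|u|^2\le(pL+p^2e^{-2\eta t})|x|^p+p^2k^2e^{p\eta t}|u|^p.$$
By Gronwall's inequality and $pL\le\beta$,
$$\mathbb E|x_t|^p\le Ce^{\beta t}\Big(|x_0|^p+\int_0^te^{(p\eta-\beta)s}b(s)\,\mathrm ds\Big)\le C'e^{\beta t}|x_0|^p.\qquad\square$$

### A.2 Proof of Lemma 3.1

Choose a maximal $4\ell$-separated set $\{e_i\}\subset\mathbb S$, and let $\vartheta_i$ be the geodesic distance from $e_i$. The caps $\{\vartheta_i\le4\ell\}$ cover $\mathbb S$. By volume comparison, each point lies in at most $J=J(d)$ of the caps $\{\vartheta_i\le5\ell\}$. Set
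$$F=\bigcup_i\{\vartheta_i\le\ell/2\},\qquad O=\bigcup_i\{\vartheta_i<\ell\}.$$
Fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,4]$ and to $0$ on $[5,\infty)$. In this proof, $C$ depends only on $d$.

Define
$$q=1+(J+2)\sum_i\chi(4\vartheta_i/\ell)(\cos\vartheta_i-1).$$
The summands have disjoint supports, so $|q-1|+|\nabla q|\le C\ell$ and $|\mathcal Dq|\le C$. Since $\mathcal D\cos\vartheta_i=0$, we have $\mathcal Dq=-m(J+1)$ on $O$.

Let $\mathrm d\nu=\cos\vartheta\,\sin^{m-1}\vartheta\,\mathrm d\vartheta$ on $[0,5\ell]$. For $0<\rho<\ell/10$, put
$$s(\vartheta)=\chi(\vartheta/\ell)-b_\rho\,\chi(\vartheta/\rho),$$
with $b_\rho>0$ chosen so that $\int s\,\mathrm d\nu=0$. The function $s$ is nondecreasing on $[0,4\ell]$ and nonnegative afterwards. Hence $\int_0^\vartheta s\,\mathrm d\nu\le0$ for all $\vartheta$.

Define $\phi=\psi\cos\vartheta$, where $\psi=0$ for $\vartheta\ge5\ell$ and, on $(0,5\ell)$,
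$$\psi'(\vartheta)=\frac{\int_0^\vartheta s\,\mathrm d\nu}{\cos^2\vartheta\,\sin^{m-1}\vartheta}\le0.$$
Then $\phi\ge0$ and
$$\mathcal D\phi=\frac{(\cos^2\vartheta\,\sin^{m-1}\vartheta\;\psi')'}{\cos\vartheta\,\sin^{m-1}\vartheta}=s.$$
Near the pole, $\phi$ equals $s(0)/m$ plus a multiple of $\cos\vartheta$, so it is smooth on $\mathbb S$.

For $\vartheta\ge5\rho$, the numerator of $\psi'$ equals $-\int_\vartheta^{5\ell}\chi(\cdot/\ell)\,\mathrm d\nu$. This has two consequences.

- For $\vartheta\ge\ell/2$, we have $\phi+|\phi'|\le C\ell$.
- For $5\rho\le\vartheta\le\ell$, we have $-\psi'\ge\nu([\ell,4\ell])\,\vartheta^{1-m}$. Since $m\ge2$, it follows that $\min_{\vartheta\le5\rho}\phi\to\infty$ as $\rho\to0$.

Choose $\rho$ so that this minimum is at least $G$, and set $H=\sum_i\phi(\vartheta_i)$. Then $\mathcal DH\le J$ everywhere. On the caps of radius $5\rho$ we have $H\ge G$, and outside them $\mathcal DH=\sum_i\chi(\vartheta_i/\ell)\ge1$. All four properties follow. $\square$

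### A.3 Proofs of Theorem 3.2 and Corollary 3.3

Choose
$$\alpha_0=\frac{\delta}{8C_0},\qquad g=\frac{32(L+\delta+\gamma)}{\alpha_0},\qquad G=2g.$$
Apply Lemma 3.1 with $\ell$ so small that $C_0^2\ell\le1/4$ and $KC_0\ell\le\alpha_0/24$. Then $1/2\le q\le2$ everywhere, and $n\le2$ outside $F$. Let $\alpha\ge\alpha_0$ be smooth, equal to $\alpha_0$ outside $O$, and equal to a large constant $A$ on $F$. Put
$$Z=\hat q/\hat n,\qquad\Phi=\log\hat n+gZ.$$
We claim that, for large $A$ and all $f\in\mathcal F_d^K$,
$$\mathcal L\log\hat n\le L+\delta,\qquad\mathcal L\Phi\le-\gamma.\tag{3}$$

Euler's identities give $\nabla\hat n^\top u=0$, and $D^2\hat h\,x=0$ for every smooth $h$. Thus $\frac12\operatorname{tr}(u^\top D^2\hat h\,u)=\alpha|x|\mathcal Dh$, and $\hat n(x_t)$ has no martingale part. Write $\theta=x/|x|$ and $\xi=f(x)/|x|$, so that $\langle\xi,\theta\rangle\le L$ and $|\xi|\le K$. With spherical gradients on the right,
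$$\mathcal L\log\hat n=\langle\xi,\theta\rangle+\frac{\alpha\,\mathcal Dn+\langle\xi,\nabla n\rangle}{n},$$
$$n^2\mathcal LZ=\alpha\,(H\mathcal Dq-q\mathcal DH)+\langle\xi,H\nabla q-q\nabla H\rangle.$$

*Outside $F$.* The term $\alpha\mathcal Dn/n$ is negative on $O$, and at most $4C_0\alpha_0=\delta/2$ elsewhere. Also $|\langle\xi,\nabla n\rangle|/n\le4KC_0\ell\le\delta/2$. This proves the first inequality in (3). Next,
$$H\mathcal Dq-q\mathcal DH\le C_0^2\ell-\tfrac12\le-\tfrac14,$$
so $n^2\mathcal LZ\le-\alpha_0/4+3KC_0\ell\le-\alpha_0/8$. Hence $g\mathcal LZ\le-(L+\delta+\gamma)$, which proves the second.

*On $F$.* Here $\mathcal L\log\hat n=A\,\mathcal Dn/n+O(1)$ and $\mathcal L\Phi=AQ+O(1)$, uniformly in $A$ and $f$, where
$$Q=\frac{\mathcal Dn}{n}+\frac{g\,(H\mathcal Dq-q\mathcal DH)}{n^2}=(1-gZ)\frac{\mathcal Dn}{n}+gZ\,\frac{\mathcal Dq}{q}.$$
Both $\mathcal Dn$ and $\mathcal Dq$ are negative on $F$. Where $H<G$, we have $\mathcal DH\ge1$, and the first expression shows $Q<0$. Where $H\ge G$, we have $0<gZ\le1$, and the second expression shows $Q<0$. Since $F$ is compact, (3) holds for large $A$.

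As $\log\hat n(x_t)$ has no martingale part, (3) gives $\hat n(x_t)\le\hat n(x_0)e^{(L+\delta)t}$. This proves (a).

The function $\Phi-\log|x|$ is bounded, and so is $\nabla\Phi^\top u$. Optional stopping gives $\gamma\,\mathbb E(\tau_\epsilon\wedge t)\le\log(|x_0|/\epsilon)+C$ for all $t$. The strong law for martingales gives the almost sure rate. This proves (b). The energy bound follows by integrating (a) and using $|u(x)|\le C|x|$.

For the corollary, perform the construction with rate $\gamma+1$ and with $p(L+\delta)<\kappa\gamma$. The functions $\mathcal L\Phi$ and $\mathcal L\hat n^p/\hat n^p$ depend on a homogeneous controller only through its values on $\mathbb S$. The dependence is continuous in the supremum norm, uniformly in $x$ and $f$. Every homogeneous controller sufficiently close to (2) on $\mathbb S$ therefore satisfies $\mathcal L\Phi\le-\gamma$ and $\mathcal L\hat n^p\le\kappa\gamma\,\hat n^p$. It thus attains $(\gamma,\kappa)$.

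Scalar ReLU networks without biases, of arbitrary depth, are homogeneous and Lipschitz, and they form a vector lattice. They interpolate any values at two distinct points $\theta,\theta'\in\mathbb S$, because $\langle\theta-\theta',\cdot\rangle^+$ is positive at $\theta$ and zero at $\theta'$. By the lattice Stone–Weierstrass theorem they are dense in $C(\mathbb S)$. Approximating each entry of (2) completes the proof. $\square$

### A.4 Proof of Proposition 3.4

Let $\varsigma=|x^\top u|^2/|x|^4$, which is bounded and at most $|u|^2/|x|^2$. We have $V=\varepsilon|x|^2+O(|x|)$ and $\nabla V=2\varepsilon x+O(1)$ at infinity, and $D^2V\succeq2\varepsilon I$. Thus, as $|x|\to\infty$,
$$-2\gamma\ge\frac{\mathcal LV}{V}-\frac{|\nabla V^\top u|^2}{2V^2}\ge2L+\varsigma-2\varsigma-o(1).$$
So $\varsigma\ge2(L+\gamma)-o(1)$. Also $\mathcal L|x|^p\ge(pL+\frac12p(p-1)\varsigma)|x|^p$.

For each $0<\beta'<\beta_*$ there is therefore $C$ with $\mathcal L|x|^p\ge\beta'(|x|^p-C)$ for all $x\ne0$. Hence $\mathbb E|x_t|^p\ge e^{\beta't}(|x_0|^p-C)$. If $\kappa\gamma<\beta_*$, this contradicts Lemma 2.2 for large $|x_0|$ and $\beta'$ close to $\beta_*$. $\square$

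### A.5 Proof of Theorem 4.1

Suppose that $\omega_j\to\infty$ and that $u_j$ attains $(\gamma,\kappa)$ for $f_{\omega_j}$. Fix
$$\max(\kappa\gamma,pL)<\beta_0<\beta<\beta_*.$$
For $s\ge0$ and $0\le t<\beta/L$, define
$$\Theta(s,t)=\frac{Ls}{1+Ls}-\frac{L(t^2-t)}{\beta-Lt}.$$
This function is concave because $\beta>L$. Moreover $\Theta(1/\gamma,p)<0$ because $\beta<\beta_*$. Its tangent plane at that point gives $c_0,c_1,c_2>0$ with
$$\Theta(s,t)\le-2c_0+c_1(s-1/\gamma)-c_2(t-p).\tag{4}$$

**Step 1: estimates in an annulus.** We omit the index $j$ for now. Write $x_t=R_te^{\mathrm i\theta_t}$ with $\theta_t$ continuous. The process $e^{-Lt}R_t$ is the modulus of a martingale, hence a submartingale.

Start the solution in an annulus $a<|x|<b$, and let $\sigma$ be a stopping time no later than its exit. Since $\mathcal L|x|\ge L|x|$,
$$\mathbb ER_\sigma\ge R_0+La\,\mathbb E\sigma.\tag{5}$$
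In particular, exit times have finite mean.

If $b\le2a$, Itô's formula for $|x|^2$ gives $\mathbb E\int_0^\sigma|u|^2R_t^{-2}\,\mathrm dt\le3$. By Itô's formula for the complex logarithm, $\theta_t-\omega t$ has drift at most $|u|^2/(2R_t^2)$ in absolute value, and quadratic variation rate at most $|u|^2/R_t^2$. Doob's inequality yields
$$\mathbb E\sup_{t\le\sigma}|\theta_t-\theta_0-\omega t|\le\tfrac32+2\sqrt3<5.\tag{6}$$

**Step 2: two potentials.** Define
$$V(x)=\mathbb E_x\tau_1,\qquad W(x)=\int_0^\infty e^{-\beta_0t}\,\mathbb E_xR_t^p\,\mathrm dt.$$
By Lemma 2.2 and the submartingale property, $|x|^p/\beta_0\le W(x)\le C|x|^p$. The strong Markov property gives, for finite stopping times,
$$V(x)=\mathbb E_x[\sigma+V(x_\sigma)]\quad(\sigma\le\tau_1),\qquad W(x)\ge\mathbb E_x[e^{-\beta_0\sigma}W(x_\sigma)],\tag{7}$$
along with the conditional versions. The second relation also holds with $\beta$ in place of $\beta_0$.

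Both functions are lower semicontinuous, by continuous dependence on the initial state and Fatou's lemma. Suprema along stopped paths may therefore be taken over rational times. This justifies our uses below of the maximal inequality for nonnegative supermartingales.

Put $\underline V(r)=\min_{|x|=r}V$ and $\underline W(r)=\min_{|x|\ge r}W$. Both are nondecreasing, the first by (7).

The function $\underline V$ is concave on $[1,\infty)$. Indeed, let $l$ be its chord over $[a,b]$, and let $\sigma$ be the exit time from that annulus. Since $l$ is affine and nondecreasing, (7) and (5) give $V(x)\ge\mathbb E\,l(R_\sigma)\ge l(|x|)$.

By hypothesis, $\underline V(r)\le\gamma^{-1}\log r+C$. Also $\underline V$ is unbounded: the process $\log R_t$ has bounded coefficients, so $\log|x|\le CV(x)$. Hence the right derivative of $\underline V$ is positive.

Next, let $\lambda=\beta_0/L>p$ and $\mu(r)=r^{-\lambda}\min_{|x|=r}W$. Note that $\mu(r)\to\infty$ as $r\to0$. Given $0<|x|<b$, choose $a<|x|$ with $\mu(a)\ge\mu(b)$. At the exit time from this annulus,
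$$W(x)\ge\mu(b)\,\mathbb E(e^{-L\sigma}R_\sigma)^\lambda\ge\mu(b)|x|^\lambda.$$
So $\mu$ is nonincreasing, and $\underline W(cr)\le c^\lambda\underline W(r)$ for $c\ge1$.

Set $v(y)=\underline V(e^y)$ and $w(y)=\log\underline W(e^y)$, and let $v'$ denote the right derivative. For $y>0$ we have shown:

- $v$ is unbounded, $v'>0$, and $\log v'(y)-y$ is nonincreasing;
- $w$ is Lipschitz, with $0\le w'\le\beta_0/L$;
- $P(y):=c_1(v(y)-y/\gamma)-c_2(w(y)-py)$ is bounded above.

**Step 3: removing the dependence of constants on $j$.** Consider
$$\Xi(y)=P(y)-c_0y-\tfrac12c_0\log v'(y).$$
For $y'>y$, both $P(y')-P(y)$ and $\Xi(y')-\Xi(y)$ are at least $-C_1(y'-y)$, with $C_1$ independent of $j$.

Since $v$ is unbounded, $\log v'(Y)\ge-Y$ for arbitrarily large $Y$. Along such $Y$ we have $\Xi(Y)\to-\infty$. Choose $y_j\in[1,Y]$ with $\Xi(y_j)\ge\sup_{[1,Y]}\Xi-1$. Then $C_1(Y-y_j)\ge\Xi(1)-1-\Xi(Y)$, so we may take $Y$ large enough that $Y-y_j\ge j$.

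Rescale space by $e^{-y_j}$, which preserves the drift, and put
$$V_j(x)=V(e^{y_j}x)-v(y_j),\qquad W_j(x)=e^{-w(y_j)}W(e^{y_j}x).$$
Relations (5)–(7) hold for the rescaled process in $|x|>1$. Define $\underline V_j,\underline W_j,v_j,w_j,P_j$ as before, so that $v_j(0)=w_j(0)=0$. For $0\le y\le j$,
$$P_j(y)-c_0y-\tfrac12c_0\log\frac{v_j'(y)}{v_j'(0)}\le1.$$
The logarithm is at most $y$, and $P_j(y)\ge-C_1y$. Consequently,
$$P_j(y)\le1+\tfrac32c_0y\quad(0\le y\le j),\qquad\frac{\underline V_j'(r)}{\underline V_j'(1)}\ge\frac{r^{-C_2}}{C_2}\quad(1\le r\le e^j),\tag{8}$$
with $C_2$ independent of $j$.

The first inequality bounds $v_j$ on compact intervals, uniformly in $j$. Along a subsequence, $\underline V_j\to V_\infty$ and $\underline W_j\to W_\infty$ locally uniformly on $(1,\infty)$, with locally uniform Lipschitz bounds. The limit $V_\infty$ is concave and nondecreasing. The limit $W_\infty$ is at least $1$ and satisfies $0\le rW_\infty'/W_\infty\le\beta_0/L$.

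**Step 4: the crossing argument.** Let $s>0$ and $U_s=V_\infty+sW_\infty$. Suppose that $\varphi$ is a quadratic polynomial with $\varphi''>0$, and that $U_s-\varphi$ has a local minimum at $r_0>1$. We claim that there are points $z_j$ with
$$|z_j|\to r_0,\qquad V_j(z_j)\le V_\infty(r_0)+o(1),\qquad W_j(z_j)\le W_\infty(r_0)+o(1).\tag{9}$$

Since $V_\infty$ lies below a tangent line at $r_0$, we have, near $r_0$,
$$W_\infty(r)\ge W_\infty(r_0)+\mu_0(r-r_0)+c(r-r_0)^2\tag{10}$$
with $c>0$. Monotonicity of $W_\infty$ to the left of $r_0$ forces $\mu_0\ge0$. In particular, $W_\infty(r)>W_\infty(r_0)$ for all $r>r_0$.

Fix a small $\eta>0$, and put $a=r_0-\eta$ and $b=r_0+\eta$. In this step $j$ is large, depending on $\eta$, and $C$ is independent of both $j$ and $\eta$.

*An inward path with small $V_j$.* Start at a minimizer of $V_j$ on $|x|=b$. Stop on leaving $a<|x|<b'$, where $b'=b+2\eta$. If $\pi_j$ is the probability of exit at radius $a$, then (7) gives $\underline V_j(b)\ge\pi_j\underline V_j(a)+(1-\pi_j)\underline V_j(b')$. By concavity and (8),
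$$\pi_j\ge\frac{\underline V_j(b')-\underline V_j(b)}{\underline V_j(b')-\underline V_j(a)}\ge\frac{\underline V_j'(b')}{2\underline V_j'(1)}\ge\pi_*>0,$$
where $\pi_*$ is independent of $j$ and $\eta$.

The stopped process $V_j(x_t)-\underline V_j(a)$ is a nonnegative supermartingale starting below $C\eta$. It exceeds $3C\eta/\pi_*$ with probability at most $\pi_*/3$. By (6), the angular error exceeds $15/\pi_*$ with probability at most $\pi_*/3$. Some sample path therefore exits at radius $a$ and avoids both events.

Let $\Lambda$ be the part of this path after its last visit to radius $b$. It joins the two boundary circles of $a\le|x|\le b$ and otherwise lies in the interior. On it, $V_j\le\underline V_j(r_0)+C\eta$. Its argument never falls more than $N=30/\pi_*$ below its initial value.

*A winding path with small $W_j$.* Choose $x^j$ with $|x^j|\ge r_0$ and $W_j(x^j)=\underline W_j(r_0)$. Then $\underline W_j$ is constant on $[r_0,|x^j|]$, so (10) implies $|x^j|\to r_0$. Start at $x^j$, and let $\sigma$ be the exit time from $a<|x|<b$. By (5), $\mathbb P(R_\sigma=b)\ge1/2$. Each of the following four events has probability at least $9/10$.

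1. $\sigma\le t_1:=20\eta/L$. This follows from (5), since $a>1$.
2. $|\theta_\sigma-\theta_0-\omega_j\sigma|\le50$. This follows from (6).
3. $W_j(x_t)\le\underline W_j(r_0)+C\eta$ for all $t\le\sigma\wedge t_1$. Indeed, $e^{-\beta t}W_j(x_t)-e^{-\beta t_1}\underline W_j(a)$, stopped at $\sigma\wedge t_1$, is a nonnegative supermartingale with initial value $O(\eta)$.
4. $\sigma>t_0$, for a small $t_0=t_0(\eta)>0$ independent of $j$. Indeed, (7), (10) and (5), applied at time $\sigma\wedge t_0$, give
$$e^{\beta t_0}W_\infty(r_0)\ge W_\infty(r_0)+c\eta^2\,\mathbb P(\sigma\le t_0)-o(1).$$

With probability at least $1/10$, all four events occur and $R_\sigma=b$. We obtain a path $\Gamma$ in the closed annulus that ends on the outer circle. On it, $W_j\le\underline W_j(r_0)+C\eta$. Its argument increases in total by at least $\omega_jt_0-50$, which exceeds $N+2\pi$ for large $j$.

*The paths meet.* Lift both paths to the strip $\mathbb R\times[a,b]$ with coordinates $(\theta,r)$. Arrange that $\Lambda$ starts at $(0,b)$ and that $\Gamma$ ends at $(\theta_1,b)$ with $0<\theta_1\le2\pi$. Then $\Lambda$ lies in $\{\theta\ge-N\}$, while $\Gamma$ starts in $\{\theta<-N\}$.

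Extend $\Gamma$ horizontally, to the left from its start and to the right from its end. Neither extension meets $\Lambda$. The extended path crosses a large rectangle from left to right, and $\Lambda$ crosses it from top to bottom. Hence $\Gamma$ meets $\Lambda$, and both upper bounds hold at a common point. Letting $\eta\to0$ slowly as $j\to\infty$ proves (9).

**Step 5: a joint inequality for the limits.** In the situation of Step 4, we claim that
$$\varphi'(r_0)\le h_s(r_0),\qquad\text{where }h_s(r)=\frac{\beta sW_\infty(r)-1}{Lr}.\tag{11}$$
We may assume $\varphi(r_0)=U_s(r_0)$. Since $U_s$ is nondecreasing, $\varphi'(r_0)\ge0$. If (11) fails, fix $\eta$ so small that $U_s\ge\varphi$ on $[a,b]=[r_0-\eta,r_0+\eta]$ and
$$\delta_0:=1+La\,\varphi'(r_0)-\beta sW_\infty(b)>0.$$
Start at $z_j$, and let $\sigma$ be the minimum of $1$ and the exit time from this annulus. By (9), (7) and (5),
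$$\begin{aligned}
U_s(r_0)+o(1)&\ge\mathbb E\big[\sigma+V_\infty(R_\sigma)+se^{-\beta\sigma}W_\infty(R_\sigma)\big]\\
&\ge\mathbb E\big[\varphi(R_\sigma)+(1-\beta sW_\infty(b))\sigma\big]\\
&\ge U_s(r_0)+\mathbb E\big[\delta_0\sigma+\tfrac12\varphi''\,(R_\sigma-r_0)^2\big]-o(1).
\end{aligned}$$
Either $\sigma=1$ or $|R_\sigma-r_0|=\eta$. The last expectation is thus at least $\min(\delta_0,\varphi''\eta^2/2)>0$, a contradiction.

**Step 6: integration.** On the full-measure set $\mathcal R$ where $V_\infty$ and $W_\infty$ are differentiable, put
$$I=1+LrV_\infty'\ge1,\qquad D=\beta W_\infty-LrW_\infty'\ge\beta-\beta_0,\qquad S=I/D.$$
The function $S$ is locally bounded above and away from zero, and
$$U_s'-h_s=\frac{D\,(S-s)}{Lr}.\tag{12}$$

We first establish enough regularity to differentiate $S$. Take $r_1<r_2$ in $\mathcal R$, within a fixed compact interval, and let $s=S(r_1)$. Then $U_s'(r_1)=h_s(r_1)$. We must have $U_s'(r_2)\le\max_{[r_1,r_2]}h_s$. Otherwise, choose a strictly convex quadratic $\varphi$ whose slope on $[r_1,r_2]$ lies strictly between these two numbers. Then $U_s-\varphi$ has an interior minimum, contradicting (11).

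The function $h_s$ is locally Lipschitz, uniformly for bounded $s$. So (12) gives $S(r_2)-S(r_1)\le C(r_2-r_1)$. On $\mathcal R$, therefore, $\log S$ is locally the sum of a nonincreasing function and a linear one. It is differentiable almost everywhere, and its increments are at most the integrals of its derivative.

Since $V_\infty'$ is monotone and $W_\infty'=(\beta W_\infty-I/S)/(Lr)$, both $V_\infty$ and $W_\infty$ have second-order Taylor expansions at almost every $r$. At such a point, (11) and (12) force $U_s''(r)\le0$ for every $0<s<S(r)$. Letting $s\uparrow S(r)$ gives $V_\infty''+SW_\infty''\le0$. Hence, almost everywhere,
$$I\,(\log S)'=I'-SD'\le LV_\infty'-(\beta-L)SW_\infty'.\tag{13}$$

Now write $v(y)=V_\infty(e^y)$ and $w(y)=\log W_\infty(e^y)$, and define
$$\Psi(y)=\log S(e^y)+w(y)=\log\frac{1+Lv'(y)}{\beta-Lw'(y)}\ge-\log\beta.$$
Inequality (13) becomes
$$\Psi'\le\frac{Lv'}{1+Lv'}-\frac{(\beta-L)w'}{\beta-Lw'}+w'=\Theta(v',w').$$
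Let $P_\infty=\lim P_j$. By (4) and (8), for fixed $y_1$ and all $y>y_1$ with $e^{y_1},e^y\in\mathcal R$,
$$\Psi(y)-\Psi(y_1)\le-2c_0(y-y_1)+P_\infty(y)-P_\infty(y_1)\le C-\tfrac12c_0y.$$
For large $y$, this contradicts $\Psi\ge-\log\beta$. $\square$

### A.6 Proof of Theorem 4.2

The upper bounds come from the linear controller when $d\le2$, and from Theorem 3.2 when $d\ge3$. Theorem 4.1 gives the lower bound for $d=2$.

For $d=1$, suppose $u$ attains $(\gamma,\kappa)$ for $f(x)=Lx$. The planar controller $\tilde u(z)=(z/|z|)\,u(|z|)$ is globally Lipschitz. Under the drift $f_\omega$, its solutions are $e^{\mathrm i(\theta_0+\omega t)}x_t$, where $x_t>0$ solves the scalar equation. So $\tilde u$ attains $(\gamma,\kappa)$ for every $\omega$, and Theorem 4.1 gives $\kappa\ge\beta_*/\gamma$.

For $d\ge3$, suppose $u$ attains $(\gamma,\kappa)$ for $f(x)=Lx$, with $\kappa\gamma<pL$. By Lemma 2.2 with $\beta=pL$, the martingale $e^{-Lt}x_t$ is bounded in $L^p$, hence uniformly integrable. Optional stopping gives
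$$|x_0|=\big|\mathbb E[e^{-L\tau_\epsilon}x_{\tau_\epsilon}]\big|\le\epsilon,$$
contradicting $\epsilon<|x_0|$. $\square$
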